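# Scaling Laws of Mixtures of Experts under Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How many dense parameters is a Mixture of Experts (MoE) worth? We answer this question for a layer that recalls power-law distributed facts from noisy, block-structured features. Noise forces every router to store each fact in several experts. As a result, an MoE of total size $N$ performs like a dense network of size $N/R$. We determine the redundancy $R$, up to subpolynomial factors, for every noise level, number of experts and number of active experts. The lower bound covers arbitrary experts and arbitrary learned routers no larger than an expert, under an energy condition when several experts are active. ReLU experts attain it. The formula yields a sublinear power law in the number of experts and a critical granularity at which the redundancy disappears. For top-1 routing with decoupled training, the same factor $R$ also divides the number of training examples.

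## 1 Introduction

An MoE layer holds many experts and evaluates only a few on each input (Jacobs et al., 1991; Shazeer et al., 2017). It therefore has two sizes, total and active, and experiments show that neither predicts its loss. Adding experts helps according to a separate power law (Clark et al., 2022). Splitting experts into smaller ones helps even when both sizes are fixed (Krajewski et al., 2024). Sparser models call for more data per active parameter (Ludziejewski et al., 2025).

Theory has yet to account for these exponents. Without noise, an MoE memorizes about as much as a dense network of the same total size (Jelassi et al., 2025). Sun, Nittala and Burkholz (2026) proposed feature noise as what distinguishes the two architectures at equal size. They showed that routed linear experts beat a dense linear estimator on noisy block-structured inputs. Their main comparison assumes correct routing and one expert per block, and they observe that mis-routing can reverse it. This leaves open what happens when the router must itself work through the noise and both competitors may be nonlinear.

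We solve this problem for factual recall. Let the inputs have $k$ blocks and noise variance $\sigma^2$, and let the $i$-th fact have frequency proportional to $i^{-1-\alpha}$. Consider a balanced top-1 layer with $E\ge k$ experts, total size $N$ and a small router, with experts trained on their shares of $D$ examples. Up to subpolynomial factors, the optimal loss is

$$
\Big(\frac NR\Big)^{-\alpha}+\Big(\frac DR\Big)^{-\frac{\alpha}{1+\alpha}},
\qquad R=\Big(\frac Ek\Big)^{1-\theta},
\qquad \theta=\frac1{1+(1+\alpha)\sigma^2}.
$$

A dense network obeys the same law with $R=1$. Routing between blocks is thus free, while routing inside a block has a polynomial cost.

**Contributions.**

- We prove matching bounds on the effective size of a top-$K$ layer, uniformly in $K$ (Theorem 4.2). To our knowledge, this is the first sharp MoE scaling law that accounts for routing under noise.
- We find the granularity at which an MoE becomes as robust as a dense network of the same total size (Corollary 4.3).
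- We determine the sample cost of top-1 routing (Theorem 4.4). This identifies a noise threshold above which further experts increase training compute.

## 2 Related Work

**Theory of MoE.** Wong et al. (2026) show that low-rank routers preserve memorization capacity. Boix-Adsera and Rigollet (2025) prove that granularity increases expressivity. Zoubeirou a Mayaki (2026) studies generalization and scaling of MoE transformers. Ghosh et al. (2026) prove optimal estimation rates in terms of the number of model parameters. Our question is how many parameters and examples each architecture needs for the same task. Dai et al. (2024) name redundancy among experts as a practical obstacle. We show how much of it is unavoidable.

**Scaling laws from power-law data.** We follow Hutter (2021), Michaud et al. (2023) and Cabannes et al. (2024) in deriving learning curves from a heavy-tailed list of facts. The norm of order $1/(1+\alpha)$ in our top-1 proof also governs guessing with side information (Arıkan, 1996; Weinberger and Shayevitz, 2020).

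**Routing as hashing.** Baykal et al. (2022) model routers by locality-sensitive hashing. Panigrahy et al. (2010) derive space lower bounds for near-neighbor search from expansion under noise. The first of the two terms in our formula for $\ln R$ is the hashing time–space curve of Andoni et al. (2017) and Christiani (2017), and our large-$K$ construction adapts their filters. That curve alone gives the wrong loss exponent for every fixed $K$, because rare routing failures on frequent facts dominate the loss. Our lower bound captures these failures. It also allows the router to be learned and the experts to encode facts arbitrarily.

**Gaussian inequalities.** We use forward and reverse hypercontractivity (Nelson, 1973; Borell, 1982), as Sahasranand and Tyagi (2020) do for correlation testing. We also need a comparison between two nonzero correlations. We prove it by heat-flow interpolation in the style of Janson (1997) and Mossel and Neeman (2015). Our application of it borrows the binning idea of Shimokawa et al. (1994).

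## 3 Problem Setting

**Notations.** Fix $\alpha,\sigma>0$ and put
$$\rho=(1+\sigma^2)^{-1/2},\qquad \bar\rho=\sqrt{1-\rho^2}=\sigma\rho .$$
Constants $c,C>0$ depend only on $\alpha,\sigma$. Every $o(1)$ refers to $N\to\infty$ and is uniform in the other size parameters. We write $t_+=\max(t,0)$ and $\bar\Phi$ for the standard normal upper tail. The noise operator is $T_\rho g(x)=\mathbb E\,g(\rho x+\bar\rho Z)$, with $Z$ standard Gaussian.

**Problem formulation.** A *task* is a sequence of facts $i=1,2,\dots$. Fact $i$ has a uniform block $z_i\in[k]$, a key $u_i\sim\mathcal N(0,I_d)$ and a uniform label $y_i\in\{\pm1\}$, all independent. Its frequency is $\pi_i=i^{-1-\alpha}/\zeta$, where $\zeta=\sum_j j^{-1-\alpha}$. To generate an example, draw $i\sim\pi$ and reveal $y_i$ together with

$$
\bar x=(0,\dots,0,u_i,0,\dots,0)+\sigma\xi\in\mathbb R^{kd},\qquad \xi\sim\mathcal N(0,I_{kd}),
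$$

where $u_i$ occupies block $z_i$. A *fresh input* is generated in the same way from a newly drawn block and key. Given the task, a predictor has cross-entropy loss

$$
\mathcal L(f)=\mathbb E\,\ell(yf(\bar x)),\qquad \ell(t)=\ln(1+e^{-t}).
$$

### 3.1 Why facts and bits?

The inputs have the block structure and noise of Sun et al. (2026). We replace their linear targets by facts so that additional capacity always has something to learn. We measure size in bits, which at fixed precision is proportional to the parameter count. Our lower bounds then need no assumption on the depth or activation function of an expert.

### 3.2 Routed layers

A top-$K$ layer with $E$ experts computes

$$
f(x)=\sum_{e\in J(x)}f_e(x),\qquad J(x)\subseteq[E],\quad 1\le |J(x)|\le K .
$$

An *architecture with expert size $w$* consists of at most $2^w$ routers $J$ and, for each router and each $e$, at most $2^w$ functions $f_e$. These are arbitrary measurable maps, listed before the task is drawn. Training may choose among them with full knowledge of the task. Gate weights are absorbed into the $f_e$. The total size is $N=wE$.

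Several active experts could produce huge outputs that nearly cancel. To control this, we charge for energy above a level $H\ge1$:

$$
\mathcal E(x)=\sum_{e\in J(x)}f_e(x)^2,\qquad
\mathcal L_H(f)=\mathcal L(f)+\mathbb E\big(\mathcal E(\bar x)/H-1\big)_+ .
$$

With softmax gates and expert outputs bounded by $\sqrt H$, the charge is zero for every $K$. Our top-1 results do not use it.

**Assumption 3.1.** The number $E$ is a multiple of $k$, and
$$E\ge kK,\qquad w\ge\max\{\ln^5N,\ \ln 2E\},\qquad d\ge E/k+\lceil\ln^2N\rceil .$$

The lower bounds use only $E\ge kK$ and $w\ge\ln 2E$.

## 4 Feature Noise Forces Redundancy

Assumption 3.1 is in force throughout. The proofs are in Appendix A.

### 4.1 Generalization

We first record the dense baseline, where every parameter is available on every input. Noise leaves its familiar exponents unchanged.

**Proposition 4.1.** For any fixed family of at most $4^N$ functions, with probability at least $1-e^{-N}$, every member has $\mathcal L\ge cN^{-\alpha}$. A one-hidden-layer ReLU network of $N$ bits, learned from $D\ge1$ examples, attains expected loss at most $N^{o(1)}\big(N^{-\alpha}+D^{-\alpha/(1+\alpha)}\big)$.

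For routed layers, set
$$
a=\sqrt{\ln\frac{E}{kK}},\qquad \kappa=\sqrt{\ln K},\qquad \omega=\frac{\alpha\bar\rho^2}{K},
$$
and define the *redundancy* $R\ge1$ by

$$
\boxed{\ \ln R=(\bar\rho a-\rho\kappa)_+^2+\frac{\omega}{1+\omega}\,\rho^2a^2\ }\tag{1}
$$

**Theorem 4.2 (Scaling law).**

1. For every architecture and $H\ge1$, with probability at least $1-2e^{-w}$ over the task, all its layers satisfy
$$\mathcal L_H(f)\ge c\,e^{-Ca}H^{-\alpha}\,(N/R)^{-\alpha}.$$
2. If $K=1$, then with probability at least $1-e^{-w}$ all its layers satisfy $\mathcal L(f)\ge c\,(N/R)^{-\alpha}$.
3. There is an architecture with one fixed router, unit gate weights and one-hidden-layer ReLU experts such that, for $H=\ln^7N$,
$$\mathbb E\min_f\mathcal L_H(f)\le N^{o(1)}\,(N/R)^{-\alpha}.$$

Since $a\le\sqrt{\ln N}$, the bounds match up to $N^{o(1)}$. The layer is worth a dense network of size $N/R$.

The two terms of (1) have different origins. Noisy copies of a key scatter over many experts, and the first term counts the copies needed for a typical input to reach one. Frequent facts must also survive atypical noise, and the second term pays for their additional copies. It decays like $1/K$ because a fact is missed only when all $K$ active experts lack it.

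### 4.2 Robustness and Granularity

**Corollary 4.3.** Let $S=E/(kK)$ be the sparsity within a block.

1. For fixed $K$, the effective size is $N/R=wk\,(E/k)^{\theta_K}N^{o(1)}$, where
$$\theta_K=\frac1{1+(1+\alpha/K)\sigma^2}.$$
2. At fixed total size $wE$ and active size $wK$, the redundancy is nonincreasing in $K$.
3. If $K\ge S^{\sigma^2}$, then $R\le C$. If $K\le S^{s^2}$ with $0\le s<\sigma$, then $R\ge S^{(\sigma-s)^2/(1+\sigma^2)}$.

*Proof.* Substitute $a^2=\ln S$ and $\bar\rho a-\rho\kappa=\rho(\sigma a-\kappa)$ in (1), and note that $\theta_K=\rho^2/(1+\omega)$. When $\kappa\ge\sigma a$, the second term of (1) is at most $C\ln K/K$. ∎

The critical granularity is therefore $K=S^{\sigma^2}$.

**Remark.** One expert per block, the setting of Sun et al. (2026), gives $R=1$. There the MoE matches the best dense network with a $1/k$ fraction of the active parameters. For $k=1$, $\sigma=1$ and slowly growing $K$, the exponent tends to $1/2$. The effective size is then the geometric mean of the active and total sizes.

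### 4.3 Sample Efficiency

Let $K=1$. A router is *balanced* if each expert receives a fresh input with probability at most $2/E$. Training is *decoupled* if each expert is obtained by applying a learning rule to the examples routed to it, as in the sparse estimator of Sun et al. (2026). The rule is arbitrary and may depend on the router.

**Theorem 4.4 (Data law).** Let $K=1$, so that $R=(E/k)^{1-\theta_1}$, and draw $D\ge1$ examples.

1. Fix at most $2^r$ balanced routers, where $r\ge\max\{1,\ln E\}$, and decoupled learning rules for each. With probability at least $1-e^{-r}$, all the resulting layers satisfy
$$\mathcal L(f)\ge c\min\big\{(D/R)^{-\alpha/(1+\alpha)},\ (rE/R)^{-\alpha}\big\}.$$
This holds for experts of unlimited size.
2. With a fixed balanced router and ReLU experts of size $w$, a one-pass decoupled rule attains
$$\mathbb E\,\mathcal L(f)\le N^{o(1)}\big[(N/R)^{-\alpha}+(D/R)^{-\alpha/(1+\alpha)}\big].$$

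In part 1 the router may be selected after seeing the task and the data. The second entry of the minimum matters only if $r$ exceeds the expert size at which the two terms of part 2 balance.

Sun et al. (2026) hypothesize that sparse estimators need fewer samples than their dense linear counterpart. For factual recall against a nonlinear dense network, the comparison goes the other way, by the factor $R$.

**Remark (Training compute).** With a small router, loss $n^{-\alpha}$ requires $N\approx nR$ and $D\approx n^{1+\alpha}R$, up to subpolynomial factors. Active size times the number of examples is then
$$
wD\approx \frac{n^{2+\alpha}}{k}\Big(\frac Ek\Big)^{1-2\theta_1}.
$$
Experts beyond the $k$-th reduce this cost polynomially if $(1+\alpha)\sigma^2<1$ and increase it polynomially if $(1+\alpha)\sigma^2>1$.

## 5 Conclusions

In this model, one quantity measures the cost of routing noisy features. It vanishes on the logarithmic scale when experts follow the modules of the data. It grows polynomially when they subdivide those modules, and fine granularity removes it.

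The results concern one layer, random keys and a router no larger than an expert. The data law is proved for top-1 decoupled training. We do not know whether the energy charge can be dropped for $K\ge2$, or whether stacking routed layers changes the exponents. We have not fitted the exponents to trained language models.

## A Proofs

For a fresh input in block $z$, the normalized block $X=\rho\bar x_z$ and the key $Y=u$ are $\rho$-correlated standard Gaussian vectors. The other blocks are independent noise. Given $z$, a router is therefore a randomized function of $X$.

We cite two inequalities for nonnegative functions, with norms taken under the standard Gaussian measure.

- **Nelson.** If $X,Y$ are $\tau$-correlated, $s_1,s_2\ge1$ and $(s_1-1)(s_2-1)\ge\tau^2$, then $\mathbb E f(X)g(Y)\le\|f\|_{s_1}\|g\|_{s_2}$.
- **Borell.** If $0<q<p<1$ and $1-p\ge\rho^2(1-q)$, then $\|T_\rho g\|_q\ge\|g\|_p$.

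From now on,
$$q=\frac1{1+\alpha},\qquad p=\bar\rho^2+q\rho^2,\qquad\text{so that}\quad \frac1p=1+\alpha\theta_1 .$$

### A.1 The loss of a single expert

For a set $A$ of inputs, define
$$
P_A(z,u)=\mathbb P(\bar x\in A\mid z,u),\qquad h(A)=\big(\mathbb E\,P_A(z,u)^q\big)^{1/q}.
$$

**Lemma A.1.** Fix $A$ and $D\ge0$. Write $h=h(A)$, $m_i=\pi_iP_A(z_i,u_i)$ and $M=(Dh/\zeta)^q/(1-q)$. Let $V$ count the distinct facts among the training examples that fall in $A$. Then
$$
\sum_i\mathbb E\min(1,Dm_i)\le M,\qquad \mathbb E\,2^V\le e^M.\tag{2}
$$
Let $g$ be produced from those examples by a fixed rule. For every $r\ge1$, with probability at least $1-e^{-4r}$, its test loss on $A$ satisfies
$$
\mathbb E\big[\ell(yg(\bar x))\mathbf 1_A(\bar x)\big]\ge c\,h\,\big(r+(Dh)^q\big)^{-\alpha}.\tag{3}
$$

*Proof.* We may assume $h>0$. The pairs $(z_i,u_i)$ are identically distributed, so for $s>0$,
$$
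\sum_i\mathbb P(m_i\ge s)=\mathbb E\big\lfloor (P_A/(\zeta s))^q\big\rfloor\in\big[(h/(\zeta s))^q-1,\ (h/(\zeta s))^q\big].\tag{4}
$$
Integrating at $s=v/D$ over $v\in(0,1)$ gives the first part of (2), which is trivial for $D=0$.

Call a fact *seen* if it has a training example in $A$. Given the task, all facts of a finite set $I$ are seen with probability at most $\prod_{i\in I}\min(1,Dm_i)$. Indeed, discard those with $Dm_i\ge1$ and take a union bound over assignments of distinct examples to the rest. Summing over $I$ and using independence of the facts gives
$$\mathbb E2^V\le\prod_i\big(1+\mathbb E\min(1,Dm_i)\big)\le e^M .$$

Let $Z=C_1(r+M)$ for a large constant $C_1$, and let $s=h/(\zeta Z^{1+\alpha})$. By (4) and Chernoff's bound, at least $Z/2$ facts have $m_i\ge s$, except with probability $e^{-cZ}$. By (2), $V\le Z/4$ except with probability $e^M2^{-Z/4}$. So at least $Z/4$ such facts are unseen.

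Condition on all blocks and keys, the training indices and inputs, and the labels of seen facts. Now $g$ is fixed and the remaining labels are independent and uniform. Since $\ell(t)+\ell(-t)\ge2\ln2$, each of these unseen facts contributes at least $s\ln2$ with probability at least $1/2$. At least $Z/16$ do so, except with probability $e^{-cZ}$. The loss is then at least $chZ^{-\alpha}$. For large $C_1$, the failure probabilities sum to at most $e^{-4r}$. ∎

Taking $A=\mathbb R^{kd}$, $D=0$, $r=N$ and a union bound proves the lower bound of Proposition 4.1.

### A.2 Proof of the top-1 lower bounds

Let $\mu$ be the probability that a fresh input lies in $A$. Put $g_z(X)=\mathbb P(\bar x\in A\mid z,X)$ and $\mu_z=\mathbb Eg_z$. Then $P_A(z,\cdot)=T_\rho g_z$. Borell's inequality, $g_z^p\ge g_z$ and $q/p<1$ give
$$
h(A)^q\ge\frac1k\sum_z\mu_z^{q/p}\ge\frac1k(k\mu)^{q/p}.
$$
Equivalently,
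$$
h(A)\ge h_0\,(E\mu)^{1/p},\qquad h_0:=k^{-1/q}(E/k)^{-1/p}=E^{-1-\alpha}R^\alpha.\tag{5}
$$
A top-1 router partitions the input space into cells $A_e$ with masses $\mu_e$ summing to one.

*Theorem 4.2(2).* Apply (3) with $D=0$ and $r=w$ to every choice of router, cell and expert function. There are at most $4^wE\le e^{3w}$ choices. By (5) and convexity,
$$
\mathcal L\ge cw^{-\alpha}h_0\sum_e(E\mu_e)^{1/p}\ge cw^{-\alpha}Eh_0=c(N/R)^{-\alpha}.
$$

*Theorem 4.4(1).* Apply (3) to the at most $2^rE\le e^{3r}$ cells. Cells with $\mu_e\ge1/(2E)$ carry at least half of the mass. By balance there are at least $E/4$ of them, and each has $h\ge ch_0$. The right side of (3) increases with $h$, since $q\alpha<1$. Hence
$$
\mathcal L\ge cEh_0\min\{(Dh_0)^{-q\alpha},r^{-\alpha}\}
=c\min\{(D/R)^{-q\alpha},(rE/R)^{-\alpha}\}.\qquad∎
$$

### A.3 Comparing two noise levels

With several active experts, a router might arrange that one succeeds whenever another fails. To limit this, we show that all of them fail at a smaller correlation $\tau$, and then transfer that event back to correlation $\rho$.

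Fix $0<\tau<\rho$ and write
$$\bar\tau=\sqrt{1-\tau^2},\qquad \gamma=\frac{(\rho-\tau)^2}{\bar\rho^2\bar\tau^2}.$$

**Lemma A.2.** Suppose $\beta>1$, $0<\eta<1$ and $(\beta-1)(1-\eta)\ge\gamma\beta\eta$. For bounded $f,g\ge0$,
$$
\mathbb E\big[(T_\tau f)^\beta g^\eta\big]\le\mathbb E\big[f^\beta(T_\rho g)^\eta\big].
$$

*Proof.* We may replace $f,g$ by $T_{1-\delta}f+\delta$ and $T_{1-\delta}g+\delta$ and let $\delta\to0$ at the end. So assume both are smooth and bounded away from zero, with bounded derivatives. Define
$$
F(t,x,y)=\mathbb Ef\big(x+\tau y+\bar\tau\sqrt{1-t}\,Z\big),\qquad
G(t,x,y)=\mathbb Eg\big(\rho x+y+\bar\rho\sqrt t\,Z\big).
$$
Let $\Psi(t)=\mathbb E[F^\beta G^\eta]$, where $x\sim\mathcal N(0,tI)$ and $y\sim\mathcal N(0,(1-t)I)$ are independent. The claim is $\Psi(0)\le\Psi(1)$.

By the heat equation, $\Psi'=\mathbb E\,\mathcal D(F^\beta G^\eta)$ with $\mathcal D=\partial_t+\frac12(\Delta_x-\Delta_y)$. Direct differentiation gives $\mathcal DF=\mathcal DG=0$, $\nabla_yF=\tau\nabla_xF$ and $\nabla_xG=\rho\nabla_yG$. With $v_1=\nabla_xF/F$ and $v_2=\nabla_yG/G$, the chain rule gives
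$$
\mathcal D(F^\beta G^\eta)=\tfrac12F^\beta G^\eta\Big[\beta(\beta-1)\bar\tau^2|v_1|^2+2\beta\eta(\rho-\tau)\langle v_1,v_2\rangle+\eta(1-\eta)\bar\rho^2|v_2|^2\Big].
$$
The hypothesis says that this quadratic form is nonnegative. ∎

Write $\mathbb P_\tau$ and $\mathbb P_\rho$ for the laws under which $X,Y$ have the indicated correlation.

**Lemma A.3.** Let $U$ be a randomized function of $X$ with at most $n$ values, and let $\mathcal A$ be an event determined by $(U,Y)$. If $\mathbb P_\tau(\mathcal A)\ge1/4$, then
$$
-\ln\mathbb P_\rho(\mathcal A)\le\Big(\sqrt{\gamma\ln(4n)}+\sqrt{(1+\gamma)\ln4}\Big)^2.
$$

*Proof.* Let $f_j(X)=\mathbb P(U=j\mid X)$ and $g_j(Y)=\mathbf 1\{(j,Y)\in\mathcal A\}$. Apply in turn Hölder's inequality, Lemma A.2 with $f_j^\beta\le f_j$, and Jensen's inequality:
$$
n^{1-\beta}\,\mathbb P_\tau(\mathcal A)^\beta\le\sum_j\mathbb E[(T_\tau f_j)^\beta g_j]\le\sum_j\mathbb E[f_j(T_\rho g_j)^\eta]\le\mathbb P_\rho(\mathcal A)^\eta.
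$$
For $s\in(0,1)$, the exponents $\eta=s/(1+\gamma)$ and $\beta=1+\gamma\eta/(1-s)$ are admissible. They give
$$
-\ln\mathbb P_\rho(\mathcal A)\le\frac{\gamma\ln(4n)}{1-s}+\frac{(1+\gamma)\ln4}{s}.
$$
Minimize over $s$. ∎

The next lemma finds, for half of all keys, a portion of their noisy inputs that is spread thinly over the experts. Put $\kappa_1=\sqrt{\ln(16K)}$ and
$$
m=\tfrac1{16}e^{(\bar\tau a-\tau\kappa_1)^2},\qquad
\ln\frac1\varepsilon=\Big(\sqrt{\gamma K\big(\bar\tau^2a^2+\ln(12K)\big)}+\sqrt{(1+\gamma)\ln4}\Big)^2.
$$

**Lemma A.4.** Suppose $\tau\kappa_1<\bar\tau a$. Let $J$ be a randomized function of $X$ whose values are subsets of a finite set. Assume $|J|\le K$ and $\mathbb P(e\in J)\le e^{-a^2}$ for all indices $e$. For a set of keys $u$ of Gaussian measure at least $1/2$, there are weights $\varphi_u(J)\in[0,1]$ with
$$
\mathbb E_\rho[\varphi_u(J)\mid Y=u]=\frac\varepsilon2,\qquad
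\mathbb E_\rho[\varphi_u(J)\mathbf 1_{e\in J}\mid Y=u]\le\frac\varepsilon m\quad\text{for all }e.\tag{6}
$$

*Proof.* **Duality.** For each $u$, maximize the first expectation in (6) subject to the inequalities in (6). This finite linear program has value
$$
\min_{0\le\lambda_e\le1}\ \frac\varepsilon m\sum_e\lambda_e+\mathbb E_\rho\Big[\Big(1-\sum_{e\in J}\lambda_e\Big)_+\,\Big|\,Y=u\Big].
$$
If the value is at least $\varepsilon/2$, rescaling gives (6). Otherwise call $u$ *bad*. A bad key has a minimizer $\lambda(u)$, which we choose measurably, with
$$
\sum_e\lambda_e(u)\le m,\qquad \mathbb P_\rho\Big(\sum_{e\in J}\lambda_e(u)\le\tfrac12\,\Big|\,Y=u\Big)<\varepsilon.\tag{7}
$$
Set $\lambda(u)=0$ for the other keys. Suppose, for a contradiction, that bad keys have measure greater than $1/2$.

**The smaller correlation.** Let $b=\tau a+\bar\tau\kappa_1$. Then $m=Ke^{a^2-b^2}$, and both $b-\tau a$ and $a-\tau b$ are positive. Choose
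$$
s_1=\frac{a\bar\tau^2}{a-\tau b},\qquad s_2=\frac{b\bar\tau^2}{b-\tau a}.
$$
These exceed one and satisfy
$$(s_1-1)(s_2-1)=\tau^2,\qquad \frac1{s_1}+\frac1{s_2}\ge1,\qquad \frac{a^2}{s_1}+\frac{b^2}{s_2}=a^2+\kappa_1^2 .$$
Write $\mu_e=\mathbb P(e\in J)$, so that $\sum_e\mu_e\le K$. Nelson's and Hölder's inequalities give
$$
\begin{aligned}
\mathbb E_\tau\sum_{e\in J}\lambda_e(Y)
&\le\sum_e\mu_e^{1/s_1}(\mathbb E\lambda_e)^{1/s_2}\\
&\le e^{-a^2(1/s_1+1/s_2-1)}K^{1-1/s_2}m^{1/s_2}
=Ke^{-\kappa_1^2}=\frac1{16}.
\end{aligned}
$$

**Binning.** Map the indices independently and uniformly into $B=\lceil16Km\rceil$ bins by a function $\chi$. Put
$$U=\chi(J),\qquad W=\sum_{e:\,\chi(e)\in U}\lambda_e(Y).$$
An index outside $J$ enters this sum with probability at most $K/B$. So some fixed $\chi$ has $\mathbb E_\tau W\le1/16+Km/B\le1/8$.

The event $\mathcal A=\{Y\text{ is bad},\ W\le1/2\}$ is determined by $(U,Y)$, and $\mathbb P_\tau(\mathcal A)\ge1/4$ by Markov's inequality. The variable $U$ takes at most $(B+1)^K\le(3Ke^{\bar\tau^2a^2})^K$ values. Lemma A.3 gives $\mathbb P_\rho(\mathcal A)\ge\varepsilon$. But $W\ge\sum_{e\in J}\lambda_e(Y)$, so (7) gives $\mathbb P_\rho(\mathcal A)<\varepsilon$. ∎

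### A.4 Proof of Theorem 4.2(1)

Take $\tau=\rho/(1+\omega)$.

If $\tau\kappa_1\ge\bar\tau a$, then $\bar\rho a\le\rho\kappa_1\le\rho\kappa+C$, so both terms of (1) are bounded. The architecture has at most $2^{w(E+1)}\le4^N$ layers, and the claim follows from Proposition 4.1. Assume from now on that $\tau\kappa_1<\bar\tau a$.

**Step 1: The exponents.** Both $\rho-\tau$ and $\bar\tau-\bar\rho$ are $O(1/K)$, and $\gamma=O(1/K^2)$. Therefore
$$
\ln m=(\bar\rho a-\rho\kappa)^2+(\rho^2-\tau^2)a^2+O(1+a),\qquad
\ln\frac1\varepsilon\le\frac{K(\rho-\tau)^2}{\bar\rho^2}a^2+C(1+a).
$$
Our choice of $\tau$ gives
$$\alpha(\rho^2-\tau^2)-\frac{K(\rho-\tau)^2}{\bar\rho^2}=\frac{\alpha\rho^2\omega}{1+\omega}.$$
Comparing with (1),
$$
m^\alpha\varepsilon\ge c\,e^{-Ca}R^\alpha.\tag{8}
$$

**Step 2: Balancing the router.** For a router $J$, let $\mu_{e,z}$ be the probability that a fresh input in block $z$ activates $e$. Replace expert $e$ by $1+\lfloor e^{a^2}\sum_z\mu_{e,z}\rfloor$ identical clones. Whenever it is called, activate a uniformly random clone. This leaves the output and energy unchanged, and creates at most $E+e^{a^2}kK=2E$ clones. From here on, $J$ and $e$ refer to clones. Lemma A.4 now applies in every block.

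Let $n=\lceil2400NH/m\rceil$. Since $m\le E$, we have $n\ge2400w$. Let $I$ be the set of facts $i\le n$ whose keys admit weights $\varphi_i$ as in (6). Hoeffding's inequality gives $|I|\ge n/4$ except with probability $e^{-n/8}$. So this holds for all routers except with probability $e^{-w}$.

Define a finite measure by
$$
Q(\psi)=\sum_{i\in I}\mathbb E[\varphi_i(J)\,\psi\mid\text{fact }i],\qquad \nu:=Q(1)\ge n\varepsilon/8.
$$
For each fixed router, $I$ and the weights do not depend on the labels.

**Step 3: Correlation with the labels.** Fix a router, a clone $e$ and a candidate expert function $g$. We may ignore candidates with $Q(\mathbf 1_{e\in J}g^2)=\infty$, since they make $\mathcal L_H$ infinite. Put
$$t_i=\mathbb E[\varphi_i(J)\mathbf 1_{e\in J}\,g(\bar x)\mid\text{fact }i].$$
Cauchy–Schwarz and (6) give $\sum_{i\in I}t_i^2\le(\varepsilon/m)\,Q(\mathbf 1_{e\in J}g^2)$. Hoeffding's inequality for the labels gives
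$$\sum_{i\in I}y_it_i\le\Big(8w\sum_{i\in I}t_i^2\Big)^{1/2}$$
except with probability $e^{-4w}$. There are at most $4^w\cdot2E\le e^{3w}$ choices of router, clone and function. Summing over clones and applying Cauchy–Schwarz again, except with probability $e^{-w}$ every layer satisfies
$$
Q(yf)\le\Big(\frac{16N\varepsilon}{m}\,Q(\mathcal E)\Big)^{1/2}.\tag{9}
$$

**Step 4: The loss.** Let $Z=Q\big(\ell(yf)+(\mathcal E/H-1)_+\big)$, and suppose $Z\le\nu/2$. Then $Q(\mathcal E)\le2H\nu$. The tangent bound $\ell(t)\ge\ln2-t/2$ gives $Q(yf)\ge\nu/3$. Now (9) yields $\nu\le288NH\varepsilon/m$, so $n\le2304NH/m$. This contradicts the choice of $n$.

Thus $Z>\nu/2$. Since $\varphi_i\le1$ and $\pi_i\ge\pi_n$ on $I$,
$$
\mathcal L_H(f)\ge\pi_nZ\ge\frac{\varepsilon n^{-\alpha}}{16\zeta}\ge c\,(NH)^{-\alpha}m^\alpha\varepsilon .
$$
Inequality (8) completes the proof. ∎

### A.5 Proof of Theorem 4.2(3)

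Write $E_0=E/k$ and $\Lambda=\lceil\ln^2N\rceil$. An event is *negligible* if its probability decays faster than every power of $N$. Probabilities now include the draw of the task.

**The router.** In each block, designate $E_0$ routing coordinates, one per expert, and $\Lambda$ other recognition coordinates. Select the block whose recognition coordinates have the largest norm. Then activate the experts with the $K$ largest routing coordinates in that block. By chi-square concentration, selecting a wrong block has probability at most $2ke^{-c\Lambda}$, which is negligible. For $k=1$, this is an ordinary linear top-$K$ router.

**The experts.** A *memory unit* with block $z$, template $s\in\{\pm1\}^\Lambda$ and label $y$ computes
$$
x\mapsto\Lambda\,y\,\psi\big(\langle s,x_z^{\rm rec}\rangle/\Lambda\big).
$$
Here $\psi$ is zero below $\rho/4$, one above $\rho/2$ and linear in between, so it is a difference of two scaled ReLUs.

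To store a fact, take $s$ to be the signs of the recognition coordinates of its key, or of one of its examples. On a new example of that fact, the argument of $\psi$ has mean at least $\rho\sqrt{2/\pi}$. On any other fact it has mean zero. In both cases it is an average of $\Lambda$ independent sub-Gaussian variables, given the blocks. Thus the unit outputs $\Lambda y$ on its own fact and zero on another, except with probability $e^{-c\Lambda}$.

A unit takes at most $2\Lambda$ bits, so an expert holds $w'=\lfloor w/(2\Lambda)\rfloor\ge2\Lambda$ units for large $N$. Excess units are dropped. The loss, including the energy charge, is always $O(N^2)$. We can therefore ignore negligible events, including misrecognition among polynomially many pairs.

**The storage goal.** We store the first $n\le N$ facts, where $n\ge N^{1-o(1)}/R$, so that:

- each expert's load is a sum of independent indicators with mean at most $w'/2$, which makes overflow negligible;
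- an example of fact $i\le n$ reaches no copy with probability at most $(i/n)^\alpha$, up to a negligible event;
- reaching more than $8\Lambda$ copies is negligible.

Outside negligible events the energy is then at most $8\Lambda^3\le H$. A fact that is reached costs at most $e^{-\Lambda}$, and a missed fact costs $\ln2$. Up to negligible terms, the expected loss is at most
$$
\sum_{i\le n}\pi_i(i/n)^\alpha+\sum_{i>n}\pi_i\le Cn^{-\alpha}(1+\ln n),
$$
which proves the claim.

We may assume $\rho\kappa\le\bar\rho a$, or equivalently $K\le E_0^{\bar\rho^2}$. Otherwise use only $\lfloor E_0^{\bar\rho^2}\rfloor$ active experts, for which (1) gives $R=O(1)$. We also use the standard estimate
$$\bar\Phi(t)=e^{-x}\le\tfrac12\quad\Longrightarrow\quad\sqrt{2x}-C\le t\le\sqrt{2x}.$$
Below, $(X_e,Y_e)$ are the normalized input and the key at routing coordinate $e$. These pairs are independent across $e$.

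**Case 1: $E_0\le4\Lambda K$.** Let the router instead activate the first $K$ experts of the selected block. Store fact $i$ in the one whose index is congruent to $i$ modulo $K$. The choice $n=\lfloor w'/2\rfloor kK=N^{1-o(1)}$ meets the goal.

**Case 2: $E_0>4\Lambda K$ and $K\le4\Lambda$.** Define $t$ by $\bar\Phi(t)=\Lambda K/E_0$. Outside a negligible event, every active expert has $X_e\ge t$. Set
$$
n=\Big\lfloor\frac{w'k}{2\Lambda}\exp\frac{\rho^2t^2}{2(1+\omega)}\Big\rfloor,\qquad
v_i=\sqrt{2\ln(n/i)},\qquad t_i=\rho t-\sqrt\omega\,v_i.
$$
Store fact $i\le n$ in each expert of its block with $Y_e\ge t_i$. Given $X$, the $Y_e$ are independent with law $\mathcal N(\rho X_e,\bar\rho^2)$. So all active experts miss with probability at most
$$\bar\Phi\big(v_i\sqrt{\alpha/K}\big)^K\le(i/n)^\alpha .$$

Cauchy–Schwarz gives $\rho^2t^2\le(1+\omega)\big((t_i)_+^2+v_i^2\big)$. The expected load is therefore
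$$
\frac1k\sum_{i\le n}\bar\Phi(t_i)\le\frac1k\exp\Big(-\frac{\rho^2t^2}{2(1+\omega)}\Big)\sum_{i\le n}\frac ni\le\frac{w'}2.
$$
Finally, $t^2/2\le a^2$, $t^2/2=a^2-o(\ln N)$ and $\kappa^2=O(\ln\ln N)$. Hence $n\le N$ and
$$\ln(N/n)=a^2-\frac{\rho^2a^2}{1+\omega}+o(\ln N)=\ln R+o(\ln N).$$

**Case 3: $E_0>4\Lambda K$ and $K>4\Lambda$.** Define $t,t_-,t'$ by
$$
\bar\Phi(t)=\frac K{2E_0},\qquad \bar\Phi(t_-)=\frac{2K}{E_0},\qquad \mathbb P(X_e>t,\ Y_e>t')=\frac\Lambda{E_0}.
$$
Outside a negligible event, all experts with $X_e>t$ are active and all active experts have $X_e>t_-$. Store the first $n=\lfloor w'k/(2\bar\Phi(t'))\rfloor\le N$ facts in the experts of their block with $Y_e>t'$. The load condition holds by construction.

The number of copies reached is at least a binomial variable of mean $\Lambda$. It is at most a binomial variable of mean at most $4\Lambda$, because $\mathbb P(Y_e>t'\mid X_e)$ increases with $X_e$. So it lies in $[1,8\Lambda]$ outside a negligible event.

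Define $v$ by $\bar\Phi(v)=2\Lambda/K$. Writing $Y_e=\rho X_e+\bar\rho Z$ shows that
$$\mathbb P(X_e>t,\ Y_e>\rho t+\bar\rho v)\ge\bar\Phi(t)\bar\Phi(v)=\Lambda/E_0 .$$
Thus $t'\ge\rho t+\bar\rho v=\sqrt2(\rho a+\bar\rho\kappa)-O(\sqrt{\ln\ln N})$, and $t'\ge0$. Using $wk=Ne^{-a^2-\kappa^2}$,
$$
n\ge N^{-o(1)}wk\,e^{(\rho a+\bar\rho\kappa)^2}=N^{1-o(1)}e^{-(\bar\rho a-\rho\kappa)^2}\ge N^{1-o(1)}/R.\qquad∎
$$

### A.6 Proof of Theorem 4.4(2)

Use the coordinate router of Section A.5 with $K=1$. It is balanced by symmetry. We first show that its cells satisfy $h(A_e)\le h_1$, where $h_0\le h_1\le N^{o(1)}h_0$.

If $E_0\le4\Lambda$, correct block selection gives $h(A_e)^q\le1/k$ up to a negligible term, which suffices. Otherwise let $\bar\Phi(t)=\Lambda/E_0$. Then
$$
P_{A_e}(z,u)\le\mathbf 1\{e\text{ belongs to block }z\}\,\mathbb P(X_e\ge t\mid Y_e=u_e)+\delta(z,u),
$$
where $\mathbb E\delta$, and hence $\mathbb E\delta^q$, is negligible. For $s>0$, the conditional probability is at most $\exp(-st+s\rho u_e+s^2\bar\rho^2/2)$. This function has $q$-norm $\exp(-st+s^2p/2)$. Choosing $s=t/p$ and using subadditivity of $x^q$ gives
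$$h(A_e)^q\le k^{-1}e^{-qt^2/(2p)}$$
up to a negligible term. Since $e^{-t^2/2}=N^{o(1)}/E_0$, the bound on $h(A_e)$ follows.

Train on the first $D'=\min(D,D_*)$ examples, where
$$D_*=\big\lfloor c\,(w')^{1+\alpha}/h_1\big\rfloor=N^{-o(1)}R\,(N/R)^{1+\alpha}$$
and $c$ is small enough that $M\le w'/4$ in Lemma A.1. An expert adds a memory unit whenever it receives an example on which none of its units fires. This is a resource-allocating rule in the sense of Platt (1991).

By (2), some expert sees more than $w'$ facts with probability at most $Ee^{w'/4}2^{-w'}$. Since $D'$ is polynomial in $N$, outside a negligible event each expert stores exactly the facts it has seen. The bound $x(1-x)^{D'}\le\min(x,1/D')$ and (2) show that the test fact is unseen by its expert with probability at most
$$
CEh_1^q(D')^{q-1}\le N^{o(1)}(D'/R)^{-\alpha/(1+\alpha)}.
$$
Substituting $D'=\min(D,D_*)$ proves the claim.

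The same argument with a single expert of size $N$, cell $\mathbb R^{kd}$ and $h=1$ proves the upper bound of Proposition 4.1. ∎
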